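# Complexity of the Geometric Maximum Multiple Stack TSP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max$k$STSP asks for a pickup tour and a delivery tour of maximum total length, the goods being carried in $k$ stacks of unlimited capacity. Under a fixed polyhedral norm, it is polynomial with one stack and with $n$ stacks. We determine what can happen in between. The problem is always in $\mathbf{P}/\mathrm{poly}$, and it is not $\mathbf{NP}$-complete unless $\mathbf P=\mathbf{NP}$. Yet for every $k\ge2$, there is a polyhedral norm on $\mathbb R^3$ for which it is in $\mathbf P$ if and only if $\mathbf E=\mathbf{NE}$. If $\mathbf E\ne\mathbf{NE}$, it is thus $\mathbf{NP}$-intermediate. We also give a $1-O(n^{-1/2})$ approximation for every fixed polyhedral norm and every $k\geq 2$.

## 1 Introduction

In the *multiple Stack Traveling Salesman Problem*, STSP, due to Petersen and Madsen [14], a vehicle collects $n$ orders in a city $A$ and loads them into the $k$ rows of a container. The container travels to a city $B$, where the orders are delivered. Each row is a stack, so its content leaves in the reverse of the loading order. With a single stack, the two tours mirror each other and the problem is a TSP. With $n$ stacks, it splits into two TSPs. This is how STSP is usually seen to be hard [16], but it says nothing about the stacks. We ask how hard the problem is *when both of these extremes are easy*.

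Formally, an instance consists of an integer $k\le n$ and two symmetric distances $d^A,d^B$ on $\{0,1,\dots,n\}$, where $0$ is the depot. Stacks have unlimited capacity. We always read the delivery tour backwards. A solution then consists of two tours $T^A,T^B$, each written as a sequence of the $n$ orders, and a packing of the orders into at most $k$ stacks, such that
$$\text{two orders of the same stack appear in the same order in } T^A \text{ and } T^B. \tag{1}$$
Its value is $d^A(T^A)+d^B(T^B)$, depot edges included. MaxSTSP maximizes this value, and Max$k$STSP is the case where $k$ is a constant. We write $OPT$ for the optimum and $\tau^\alpha$ for the length of a longest tour for $d^\alpha$, $\alpha\in\{A,B\}$. Thus $OPT\le\tau^A+\tau^B$. Statements on complexity classes refer to the question whether $OPT$ reaches a given rational threshold.

A *polyhedral norm* on $\mathbb R^D$ has the form $\|z\|=\max_{f\in F}\langle f,z\rangle$, where $F=-F$ is a finite spanning set of nonzero rational vectors. The norms $\ell_1$ and $\ell_\infty$ are examples. An instance *under this norm* gives points $z^\alpha_i\in\mathbb Q^D$ and sets $d^\alpha(i,j)=\|z_i^\alpha-z_j^\alpha\|$. Points may coincide. The norm is fixed and is not part of the input.

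MaxTSP is polynomial under such a norm, so any difficulty of MaxSTSP comes from the stacks. Let $\mathbf E$ and $\mathbf{NE}$ denote deterministic and nondeterministic time $2^{O(n)}$. We prove the following.

* Under every fixed polyhedral norm, MaxSTSP is in $\mathbf P/\mathrm{poly}$. It is in $\mathbf P$ if $\mathbf E=\mathbf{NE}$, and it is not $\mathbf{NP}$-complete unless $\mathbf P=\mathbf{NP}$ (Section 3).
* For every $k\ge 2$, there is a polyhedral norm on $\mathbb R^3$ under which Max$k$STSP is in $\mathbf P$ *only if* $\mathbf E=\mathbf{NE}$. The same holds for $\ell_1$ and $\ell_\infty$ in a fixed dimension depending on $k$ (Section 4).
* Under every fixed polyhedral norm, two stacks suffice to reach $(1-O(n^{-1/2}))(\tau^A+\tau^B)$ in polynomial time. For two stacks, this rate is optimal in the rectilinear plane (Section 5).

## 2 Preliminaries

The subproblems of STSP in which the tours or the packing are given were studied by Toulouse and Wolfler Calvo [17]. Approximation was initiated by Toulouse [16] and developed by Alfandari and Toulouse [1]. For symmetric metric MaxSTSP, these papers give the ratio $7/16$. For two stacks, they give a heuristic of ratio $1/2$, which packs the orders along the components of the union of two optimal matchings. We know of no earlier work on the geometric maximum problem with stacks.

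Without stacks, Serdyukov and Barvinok gave approximation schemes for MaxTSP under any fixed norm in fixed dimension (see [2]). For polyhedral norms, more is true.

**Theorem 2.1 ([2]).** *Under a fixed polyhedral norm, a longest tour through given rational points can be computed in polynomial time.*

A *tally* language is a subset of $\{1\}^*$. A *disjunctive reduction* maps an input, in polynomial time, to a list of instances, so that the input is positive iff some listed instance is. We use the following classical facts.

**Theorem 2.2.**

1. *$\mathbf E=\mathbf{NE}$ iff every tally language of $\mathbf{NP}$ is in $\mathbf P$ [4]. In particular, $\mathbf E\neq\mathbf{NE}$ implies $\mathbf P\ne\mathbf{NP}$.*
2. *If $\mathbf{NP}\subseteq\mathbf P/\mathrm{poly}$, then the polynomial hierarchy collapses [12].*
3. *$\mathbf{NE}\not\subseteq\mathbf{NP}$, by the nondeterministic time hierarchy [6].*

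Ladner [13] constructed by diagonalization, assuming $\mathbf P\neq\mathbf{NP}$, problems of $\mathbf{NP}$ that are neither polynomial nor $\mathbf{NP}$-complete. The hypothesis $\mathbf E\ne\mathbf{NE}$ and its variants are known to govern problems whose whole input is a size. Examples are first-order spectra [11], monadic second-order properties of cliques with edge-set quantifiers [8], and tilings of a square by a fixed tile set [10]. Our problem has arbitrary point sets as inputs, but we show that it has the same status. The upper bound uses the linearization of [2]. The lower bound uses a tiling problem as in [10], and the known idea that a shuffle can act as a queue (see [5]).

## 3 An upper bound for polyhedral norms

Translate both point sets so that the depots are at the origin. Consider a tour $(i_1,\dots,i_n)$, with $i_0=i_{n+1}=0$, and label its edges by $f_0,\dots,f_n\in F$. Its length is at least
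$$\sum_{j=0}^n\langle f_j,z_{i_{j+1}}-z_{i_j}\rangle=\sum_{j=1}^n\langle f_{j-1}-f_j,z_{i_j}\rangle, \tag{2}$$
with equality for suitable labels.

In a solution whose two tours are labelled, the *profile* of an order is the quadruple $(f,f',g,g')\in F^4$ of the labels entering and leaving it in $T^A$ and in $T^B$. With this profile, order $i$ has *gain* $\langle f-f',z_i^A\rangle+\langle g-g',z_i^B\rangle$. The *census* $\nu\in\mathbb N^{F^4}$ counts the orders of each profile.

We call $(\nu,k)$ *realizable* if $\nu$ is the census of a labelled solution with $k$ stacks. This notion does not involve the points. Given an instance, let $\mathrm{val}(\nu)$ be the largest total gain of an assignment of profiles to the orders with census $\nu$.

**Property 3.1.** *$OPT=\max\{\mathrm{val}(\nu) : (\nu,k)\text{ realizable}\}$, where $\nu$ ranges over the censuses of sum $n$. All the values $\mathrm{val}(\nu)$ can be computed in polynomial time.*

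*Proof.* Labelling an optimal solution so that (2) is tight gives "$\le$". Conversely, take a labelled solution of census $\nu$, and rename its orders so that each gets the profile it has in a best assignment. This preserves (1), and by (2) the new solution has value at least $\mathrm{val}(\nu)$. There are at most $(n+1)^{|F|^4}$ censuses, and each value is the optimum of an assignment problem. ∎

**Proposition 3.2.** *Fix a polyhedral norm, and let $k$ be part of the input.*

1. *MaxSTSP reduces disjunctively to a tally language of $\mathbf{NP}$. Hence it is in $\mathbf{NP}\cap\mathbf P/\mathrm{poly}$, and it is in $\mathbf P$ if $\mathbf E=\mathbf{NE}$.*
2. *It is not $\mathbf{NP}$-hard under many-one reductions unless $\mathbf P=\mathbf{NP}$, nor under Turing reductions unless the polynomial hierarchy collapses.*
3. *It is polynomial if $k=1$ or $k\ge|F|^4$. In the latter case, $OPT=\tau^A+\tau^B$.*

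*Proof.* **(1)** A pair $(\nu,k)$ consists of a constant number of integers bounded by $n$. Iterated Cantor pairing encodes it as one integer bounded by a polynomial in $n$, which we write in unary. The codes of the realizable pairs form a tally language of $\mathbf{NP}$, a labelled solution being a certificate. The reduction lists the pairs for which $\mathrm{val}(\nu)$ reaches the threshold.

**(2)** The second assertion follows from Theorem 2.2(2). The first is Berman's argument [3], which we recall. Suppose that SAT reduces to the problem. Then each formula $\psi$ yields a set $C(\psi)$ of pairs, which contains a realizable pair iff $\psi$ is satisfiable. For all the partial evaluations of a given formula, these sets lie in a common universe of polynomial size.

Maintain a list of partial evaluations, initially the formula itself. In each round, replace every member by its two evaluations on the next variable. Then scan the list, and keep $\psi$ only if $C(\psi)$ contains a pair that occurs for no formula kept earlier in the scan. The list keeps polynomial size. If a discarded formula is satisfiable, its realizable pair occurs for a kept formula, which is therefore satisfiable too. Once all the variables are set, the list decides satisfiability.

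**(3)** For $k=1$, apply Theorem 2.1 to $d^A+d^B$, which comes from a polyhedral norm on $\mathbb R^{2D}$. For $k\geq |F|^4$, compute two longest tours, label them so that (2) is tight, and use one stack per profile. In $T^B$, permute the orders of each profile among their positions, so that they appear as in $T^A$. Then (1) holds. Every order keeps its profile, so the total gain is still $\tau^A+\tau^B$. ∎

## 4 A tiling based reduction for two or more stacks

We now show that the tally language in Proposition 3.2 cannot be avoided. Let
$$U=\{1^{\langle \iota,j,t\rangle} : \text{the nondeterministic machine number }\iota\text{ accepts }1^j\text{ within }t\text{ steps}\},$$
where $\langle\cdot\rangle$ is iterated Cantor pairing. Then $U\in\mathbf{NP}$, and every tally language of $\mathbf{NP}$ many-one reduces to $U$. We first restate the Cook–Levin tableau in a convenient form.

**Proposition 4.1.** *There are a finite set $\Omega$, relations $\mathsf H,\mathsf V\subseteq\Omega^2$, a polynomial $\pi$, and a finite system $\Phi(m,\mu)$ of linear constraints on $m\in\mathbb N$ and $\mu\in\mathbb N^\Omega$, with the following property. For all $N\ge\pi(m)$, we have $1^m\in U$ iff some array $(\omega_{r,j})\in\Omega^{N\times N}$ satisfies*

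* *$(\omega_{r,j},\omega_{r,j+1})\in\mathsf H$ and $(\omega_{r,j},\omega_{r+1,j})\in\mathsf V$ wherever defined;*
* *$\Phi(m,\mu)$, where $\mu$ counts the occurrences of each symbol in the array.*

*Moreover, some symbol $\bot$ satisfies $(\omega,\bot)\in\mathsf V$ for all $\omega\in\Omega$.*

*Proof.* Take a one-tape machine for $U$ that runs in polynomial time on every path, never moves left of its initial square, and idles after halting. Let $\pi$ exceed its time and space bounds. A tableau whose first row is an initial configuration describes a computation iff all its $2\times3$ windows are legal (see [15], proof of the Cook–Levin theorem).

Write initial configurations in a separate, primed alphabet, as $\vdash' q_0'\,1'\cdots1'\,\square'\cdots\square'\dashv'$. In a legal window, primed symbols occur only in the upper row, which is then a factor of such a word. Let $\Omega$ be the set of legal windows, and let $\mathsf H,\mathsf V$ require neighbouring windows to agree on their overlap. The arrays respecting $\mathsf H,\mathsf V$ are exactly the $(N+1)\times(N+2)$ tableaux with legal windows.

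Let $\Phi$ require that $\vdash'$, $\dashv'$ and the accepting state each occur in some window, and that exactly $m$ windows have $1'$ in the upper middle position. Primed symbols can only lie in the first row of the tableau. So $\Phi$ forces this row to be the initial configuration on $1^m$, and the computation to accept. Finally, add a symbol $\bot$ that is allowed below every symbol, and let $\Phi$ require $\mu_\bot=0$. ∎

Fix $k\ge2$. We will store the array row by row in one stack. A second stack will hold $2\times2$ tiles, each of which meets its upper half in $T^A$ and its lower half in $T^B$. There are two obstacles. The packing is chosen by the solver, so the roles of the stacks must be forced. Also, the distances are symmetric, so a tour may go back and forth between the same locations instead of advancing along the array.

**Types.** Each order has a type, taken from the following finite set $\Theta$.

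* *Cells* are the tuples $y=(\chi,\zeta,\delta,\omega)\in\mathbb Z_8\times\mathbb Z_2\times\{-1,0,1\}\times\Omega$. We call $\chi(y)$ the *clock* of $y$.
* *Tiles* are quadruples $(a,b,a',b')$ of cells, with clocks $\chi(a),\chi(a)+1,\chi(a)+4,\chi(a)+5$, of one of two kinds. A *wall* has $\delta(a)=1$ and $\delta(b)=-1$. A *plain* tile satisfies
$$\zeta(a)=\zeta(b)\ne\zeta(a')=\zeta(b'), \tag{3}$$
$$\delta(a')\le\delta(b')=\delta(a)\le\delta(b)\le\delta(a)+1, \tag{4}$$
$$(\omega(a),\omega(b))\in\mathsf H,\qquad(\omega(a),\omega(a')),\ (\omega(b),\omega(b'))\in\mathsf V. \tag{5}$$
* *Fillers* are the types $s_i$ and $e_i$, $i\in\mathbb Z_8$. We set $\chi(e_i)=i$.
* *Markers* are the types $g_1,\dots,g_{k-2},u_1,\dots,u_{k+2},v,w$.

**Graphs.** We define two undirected loopless graphs on $\Theta\cup\{0\}$. The graph $G^A$ consists of:

* the path $0,g_1,\dots,g_{k-2},u_1,\dots,u_{k+2}$;
* edges from each $s_i$ to $u_{k+2}$, $v$ and $s_{i+1}$;
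* edges from each cell with $\delta=0$ to $v$ and $w$;
* edges from each tile $(a,b,a',b')$ to $a$ and $b$;
* edges from each $e_i$ to $w$, $0$ and $e_{i+1}$.

The graph $G^B$ consists of:

* the paths $0,u_1,\dots,u_{k+2},v$ and $w,g_{k-2},\dots,g_1,0$;
* edges from $v$ to each cell, and from $w$ to each $e_i$;
* edges from each tile $(a,b,a',b')$ to $a'$, $b'$, $e_{\chi(a')}$ and $e_{\chi(b')}$;
* edges from each $s_i$ to the cells of clock $i$ or $i+1$.

A multiset of types is *routable* if orders of these types admit a solution with $k$ stacks in which every edge of $T^\alpha$ joins two types adjacent in $G^\alpha$, for both $\alpha$. It is *$(m,N)$-admissible* if it consists of:

* each marker once, $N$ fillers $s_i$ in total, and $N$ fillers $e_i$ in total;
* $N^2$ cells, whose symbols $\omega$ have counts $\mu$ satisfying $\Phi(m,\mu)$;
* $N^2-1$ tiles, exactly $N-1$ of which are walls.

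**Claim 4.2.** *Let $N\ge\pi(m)$, $N\equiv4\pmod 8$ and $L=N^2$.*

1. *If $1^m\in U$, then some $(m,N)$-admissible multiset is routable.*
2. *In any solution that routes an $(m,N)$-admissible multiset, the cells and tiles can be numbered $y_1,\dots,y_L$ and $x_t=(a_t,b_t,a'_t,b'_t)$, $1\le t<L$, so that $\delta(y_1)=\delta(y_L)=0$ and*
$$y_t,\,y_{t+1}\in\{a_t,b_t\},\qquad y_{t+N},\,y_{t+N+1}\in\{a'_t,b'_t\}, \tag{6}$$
*each membership being asserted when the index of the cell is at most $L$.*
3. *This numbering satisfies $\chi(y_{t+1})=\chi(y_t)+1$ for all $t<L$. Consequently, if some $(m,N)$-admissible multiset is routable, then $1^m\in U$.*

*Proof.* **Claim (1).** Take an array from Proposition 4.1 and append a row of symbols $\bot$. For $t=(r-1)N+j$, with $1\le r\le N+1$ and $1\le j\le N$, put
$$y_t=(t\bmod 8,\ r\bmod2,\ \operatorname{sgn}(j-r),\ \omega_{r,j}).$$
For $t<L$, the quadruple $x_t=(y_t,y_{t+1},y_{t+N},y_{t+N+1})$ is a wall if $j=N$, and a plain tile otherwise.

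Let $q_t=y_t$ for $t\le L$, and $q_t=e_{t\bmod 8}$ for $L<t\le L+N$. Let $p_t=s_{t\bmod8}$ for $t\le N$, and $p_{N+t}=x_t$ for $t<L$. The tours
$$\begin{aligned}
T^A&=g_1\cdots g_{k-2}\ \ u_1\cdots u_{k+2}\ \ (s\text{-fillers})\ \ v\ \ y_1x_1y_2\cdots x_{L-1}y_L\ \ w\ \ (e\text{-fillers}),\\
T^B&=u_1\cdots u_{k+2}\ \ v\ \ q_1p_1q_2\cdots p_{L+N-1}q_{L+N}\ \ w\ \ g_{k-2}\cdots g_1,
\end{aligned} \tag{7}$$
with the fillers of $T^A$ listed by increasing $t$, follow $G^A$ and $G^B$. Put the $u_i$, the $p_t$ and $w$ in one stack, $v$ and the $q_t$ in a second stack, and each $g_i$ in a stack of its own. Then (1) holds, and the multiset is admissible.

**Claim (2).** *Shape of the tours.* In $G^A$, consider three groups of orders: the $s$-fillers, the cells and tiles, and the $e$-fillers. Each group is nonempty and has only two possible neighbours outside itself, because markers and depot occur once. A tour must therefore traverse it in a single stretch, from one of these neighbours to the other. In $G^B$, the same holds for the group of all cells, tiles and fillers. The listed paths are forced, since each of their edges has an end with only two possible neighbours.

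So, up to reversal, each tour has the shape (7). Here the $y_t$ are cells and the $x_t$ are tiles. The $q_t$ are cells or $e$-fillers, the last one being a filler, and the $p_t$ are tiles or $s$-fillers.

If exactly one tour were reversed, the $k+2$ markers $u_i$ would need distinct stacks. Reversing both tours preserves (1), so we may assume that neither is reversed. Each $g_i$ is then ordered oppositely in the two tours with respect to every other order. It is thus alone in its stack, and all the other orders share two stacks.

*Roles of the stacks.* Call *slots* the pairs $(y_t,x_t)$ of $T^A$ and the pairs $(q_t,p_t)$ of $T^B$. A slot is *bad* if its two orders lie in the same stack. We observe:

> $(*)$ If a cell $y$ and a tile $x$ of the same stack are neighbours in one tour, then at least two bad slots lie between them in the other tour.

Let $x=(a,b,a',b')$, and suppose that $x,y$ are neighbours in $T^A$. Then $\chi(y)-\chi(a)\in\{0,1\}$. Write $y=q_j$ and $x=p_{j'}$. As $\chi(q_{j'})-\chi(a)\in\{4,5\}$, the clocks of $q_j$ and $q_{j'}$ are at distance at least $3$ in $\mathbb Z_8$. The clocks of consecutive $q_t$ differ by at most $1$, so $|j-j'|\ge3$. Hence two whole slots lie between $y$ and $x$ in $T^B$. Since $x$ and $y$ are consecutive in their stack, these slots lie entirely in the other stack. If $x,y$ are neighbours in $T^B$, the same argument applies to the clocks of the $y_t$, with $\{0,1\}$ and $\{4,5\}$ exchanged. This proves $(*)$.

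A slot of $T^B$ that contains a filler has the form (cell, $s$-filler) or ($e$-filler, tile). Its orders appear the other way round in $T^A$, so it is not bad. Thus $(*)$ applies to every bad slot. Moreover, a bad slot lies between at most one pair of consecutive orders of the other stack. If $n^\alpha$ is the number of bad slots of $T^\alpha$, we get
$$n^B\ge2n^A\quad\text{and}\quad n^A\ge2n^B.$$
So there is no bad slot.

By $(*)$, the stacks now alternate along $y_1x_1\cdots y_L$. One stack holds all the cells, and the other all the tiles. Each $s$-filler shares a slot with a cell, so it lies in the stack of the tiles. Each $e$-filler other than $q_{L+N}$ shares a slot with a tile, so it lies in the stack of the cells. By (1), $q_t=y_t$ for $t\le L$ and $p_{N+t}=x_t$ for $t<L$. The adjacencies of the two tours give (6). Finally, $\delta(y_1)=\delta(y_L)=0$, because these cells are next to $v$ and $w$ in $T^A$.

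**Claim (3).** Write $(r,j)$ for the index $t=(r-1)N+j$, and $\delta(r,j)$ for $\delta(y_t)$. Row $r$ consists of the cells $(r,1),\dots,(r,N)$. Call *step* $t$ *forward* if $\chi(y_{t+1})=\chi(y_t)+1$. By (6), this means $(y_t,y_{t+1})=(a_t,b_t)$. For $t>N$, it also means $(y_t,y_{t+1})=(a'_{t-N},b'_{t-N})$.

*The walls separate the rows.* Suppose that $N$ consecutive tiles $x_t,\dots,x_{t+N-1}$ are plain. By (3) and (6), $\zeta(y_t)=\dots=\zeta(y_{t+N})$, whereas the tile $x_t$ gives $\zeta(y_{t+N})\ne\zeta(y_t)$. So runs of plain tiles have length at most $N-1$. The $N-1$ walls cut the $N(N-1)$ plain tiles into $N$ runs. Hence every run has length $N-1$, and the walls are the tiles $x_{rN}$, $1\le r<N$.

*Steps across walls are forward.* By (3), $\zeta$ is constant on each row and changes from a row to the next. So $y_{rN}$ and $y_{rN+1}$ have different types, and these are $a_{rN}$ and $b_{rN}$ in some order. By (4), for $1\le r,j<N$,
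$$\delta(r+1,j)\le\delta(r,j)\quad\text{and}\quad\delta(r+1,j+1)\le\delta(r,j). \tag{8}$$
As $\delta(1,1)=0$, we get $\delta(r+1,1)\le0$, which excludes $y_{rN+1}=a_{rN}$. Thus, for $1\le r<N$, step $(r,N)=(r+1,0)$ is forward, $\delta(r,N)=1$ and $\delta(r+1,1)=-1$.

*Steps next to the diagonal are forward.* By the second inequality of (8), these boundary values give $\delta(r,j)=-1$ for $j<r$ and $\delta(r,j)=1$ for $j>r$. By (4), $\delta$ changes by at most $1$ between neighbours in a row. So $\delta(r,r)=0$ for $1<r<N$, and this is already known for $r=1,N$. Since $\delta(a)\le\delta(b)$ in a plain tile, a step within a row along which $\delta$ increases is forward. Hence the steps $(r,r-1)$, $r\ge2$, and $(r,r)$, $r<N$, are forward.

*All steps are forward.* Suppose that steps $t-1$ and $t$ are forward, so that $y_t=b_{t-1}=a_t$. If $t+N\le L$, then (6) for $x_{t-1}$ and $x_t$ gives
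$$\chi(y_{t+N})-\chi(y_t)\in\{3,4\}\cap\{4,5\}=\{4\}.$$
If $t-1>N$, then $y_t=b'_{t-N-1}=a'_{t-N}$, and in the same way $\chi(y_{t-N})=\chi(y_t)-4$. Therefore, if the three steps $t-1,t,t+1$ are forward, so are step $t+N$ (when $t+N<L$) and step $t-N$ (when $t-1>N$).

For $1\le j\le r-2$, step $(r,j)$ now follows by induction on $r$ from the steps $(r-1,j-1)$, $(r-1,j)$, $(r-1,j+1)$. Indeed, each of these crosses a wall, is next to the diagonal, or is covered by the induction hypothesis. For $r+1\le j\le N-1$, step $(r,j)$ follows likewise, by decreasing induction on $r$, from the steps $(r+1,j-1)$, $(r+1,j)$, $(r+1,j+1)$.

So every tile has $(a_t,b_t)=(y_t,y_{t+1})$, and $(a'_t,b'_t)=(y_{t+N},y_{t+N+1})$ when $t+N<L$. By (5), the symbols of the cells form an array that respects $\mathsf H$ and $\mathsf V$. It satisfies $\Phi$ by admissibility, so $1^m\in U$. ∎

It remains to realize the two graphs by points. As in the Euclidean hardness proof of [2], edges become pairs at maximum distance.

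**Property 4.3.** *Let $G$ be a loopless graph on $\{1,\dots,h\}$.*

1. *There are a polyhedral norm on $\mathbb R^3$ and integer points $Z_i^+,Z_i^-$, $1\le i\le h$, at mutual distances at most $1$, such that the pairs at distance $1$ are exactly the pairs $Z_i^+,Z_j^-$ with $ij\in E(G)$.*
2. *For each of $\ell_1$ and $\ell_\infty$, in some dimension, there are $\Delta>0$ and integer points $Z_i$ at mutual distances at most $\Delta$, with equality exactly on the edges of $G$.*

*Proof.* **(1)** Let $Z_i^+=(i,0,2h^2-i^2)$ and $Z_j^-=(0,-j,j^2-2h^2)$. For each ordered pair $(i,j)$ of adjacent vertices, let $f_{ij}=(2i,2j,1)/(4h^2+i^2+j^2)$. Then
$$\langle f_{ij},Z^+_{i'}-Z^-_{j'}\rangle=1-\frac{(i-i')^2+(j-j')^2}{4h^2+i^2+j^2}\in(0,1],$$
with value $1$ only for $(i',j')=(i,j)$. On the difference of two points of the same sign, $f_{ij}$ has absolute value at most $3/4$. Let $F$ consist of the $\pm f_{ij}$ and of the signed unit vectors divided by $8h^2$. The latter make $F$ spanning, and take values at most $1/2$ on all the differences.

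**(2)** For $\ell_\infty$, take the metric equal to $2$ on edges and to $1$ on other pairs of distinct vertices. Map each vertex to its vector of distances, which is an isometry. For $\ell_1$, use one coordinate for each non-adjacent pair, equal to $1$ on its two vertices and to $0$ elsewhere. Add one private coordinate per vertex to bring each norm to $h$. Distinct vertices are then at distance $2h$ if adjacent, and $2h-2$ otherwise. ∎

**Theorem 4.4.** *For every $k\ge2$, there is a polyhedral norm on $\mathbb R^3$ under which every tally language of $\mathbf{NP}$ reduces disjunctively to Max$k$STSP. Under this norm:*

1. *Max$k$STSP is in $\mathbf P$ iff $\mathbf E=\mathbf{NE}$.*
2. *If $\mathbf E\ne\mathbf{NE}$, then Max$k$STSP is in $\mathbf{NP}$, is not in $\mathbf P$, is not $\mathbf{NP}$-complete, and has no fully polynomial approximation scheme.*

*The same holds for $\ell_1$ and $\ell_\infty$ in a fixed dimension depending on $k$.*

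*Proof.* Apply Property 4.3(1) to the disjoint union of $G^A$ and $G^B$. The resulting norm depends only on $k$. It suffices to reduce $U$.

Given $1^m$, take the least $N\ge\pi(m)$ with $N\equiv4\pmod8$. An admissible multiset has $n=2N^2+2N+2k+1$ elements. Give each order a sign in each city, and give the depot the sign $+$. In city $\alpha$, place an order at $Z_i^{\pm}$, where $i$ is the vertex of $G^\alpha$ given by its type and $\pm$ is its sign in that city. Place the depot likewise. List the instances so obtained, for all admissible multisets and all signs, with threshold $2(n+1)$. Up to renaming the orders, there are at most $(n+1)^{4|\Theta|}$ of them.

If an instance reaches the threshold, then all the tour edges have length $1$, so its multiset is routable. Conversely, given a routing, we can let the signs alternate along each tour, as $n+1$ is even. This gives a listed instance that reaches the threshold. By Claim 4.2, the reduction is correct. For $\ell_1$ and $\ell_\infty$, use Property 4.3(2), no signs, and the threshold $2(n+1)\Delta$.

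The assertions on $\mathbf P$ and $\mathbf{NP}$ follow from Theorem 2.2(1) and Proposition 3.2. Finally, the listed instances use a fixed finite set of points, so a solution that misses the threshold misses it by at least a fixed constant. A fully polynomial scheme would therefore decide them. ∎

By Proposition 3.2(3), no single norm can serve for all $k$. The reduction also has an unconditional consequence. The TSP with a fixed number of city types remains polynomial when the multiplicities are written in binary [7]. This fails with two stacks.

**Corollary 4.5.** *For every $k\ge2$, deciding whether a multiset of types with binary multiplicities is routable in the fixed graphs $G^A,G^B$ is not in $\mathbf{NP}$, and hence not in $\mathbf P$.*

*Proof.* Let $X\in\mathbf{NE}$. For a binary word $x$, let $j(x)$ be the integer with binary expansion $1x$. The language $\{1^{j(x)}:x\in X\}$ is in $\mathbf{NP}$. So one can compute in polynomial time the binary expansion of an integer $m$ such that $x\in X$ iff $1^m\in U$, and that of a suitable $N$. Guess an $(m,N)$-admissible multiset in binary; admissibility is a fixed system of linear constraints. If routability were in $\mathbf{NP}$, Claim 4.2 would give $X\in\mathbf{NP}$. This contradicts Theorem 2.2(3). ∎

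## 5 A batch matching heuristic for polyhedral norms

The heuristic of [16] fits two optimal matchings into two stacks, and so secures every other edge of each tour. We apply the same idea to batches of interchangeable orders. Two matched batches can be interleaved, and then almost every edge is secured. In this section, all constants depend only on $|F|$, and $n$ is large.

For each $\alpha$, let $M^\alpha$ be a maximum weight matching on $\{0,\dots,n\}$ that misses at most one vertex. For $\{i,j\}\in M^\alpha$, choose $f\in F$ with $\langle f,z_i^\alpha-z_j^\alpha\rangle=d^\alpha(i,j)$, and set $f^\alpha_i=f$ and $f^\alpha_j=-f$. An unmatched vertex gets the label $0$. An edge of $T^\alpha$ is *regular* if it joins two orders with opposite labels $f^\alpha$.

Let $c^\alpha$ be one of the points $z_i^\alpha$ with the least total distance to the others, and let $r_i^\alpha=\|z_i^\alpha-c^\alpha\|$. Set $\beta=\lfloor\sqrt n\rfloor$. The constant $C$ below is fixed in the analysis.

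**Algorithm 1.**

1. Cut each class of orders with the same pair $(f^A_i,f^B_i)\in F^2$ into as many ordered *batches* of size $\beta$ as possible. The remaining orders are *loose*.
2. For each $\alpha$, take a maximal matching $\mathcal M^\alpha$ between batches with opposite labels $f^\alpha$. While two cycles of the multigraph $\mathcal M^A\cup\mathcal M^B$ contain edges of $\mathcal M^A$ with the same labels $\{f,-f\}$, merge them by exchanging partners. Then delete one edge from each remaining cycle.
3. List the batches path by path, and assign them alternately to stacks 1 and 2.
4. Remove $C$ consecutive batches with the least sum of $r_i^A+r_i^B$. Their orders are the *buffers*.
5. Form $T^\alpha$ by following the list, and interleaving any two remaining batches that are matched in $\mathcal M^\alpha$. Append the loose orders to both tours and to stack 1, in the same order.
6. Insert a distinct buffer into each irregular edge of each tour of Step 5, and insert the other buffers anywhere in $T^A$. Each buffer joins stack 1. In the other tour, it is inserted just after its predecessor in that stack, or at the beginning if it has none.

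**Claim 5.1.**

1. *For a suitable constant $C$, Algorithm 1 returns in polynomial time a solution with two stacks.*
2. *Its value is at least $(1-O(n^{-1/2}))(\tau^A+\tau^B)$.*
3. *For every multiple $n$ of $4$, some instance of Max2STSP in the rectilinear plane has $OPT\le\tau^A+\tau^B-\Omega(\sqrt n)+O(1)$ and $\tau^A+\tau^B=\Theta(n)$.*

*Proof.* **Claim (1).** There are $\Theta(\beta)$ batches and $O(\beta)$ loose orders. In each city, the labels $f$ and $-f$ are equally frequent among the vertices. Hence $\mathcal M^\alpha$ initially misses $O(1)$ batches. At most $|F|/2$ cycles survive the merging, so this remains true after Step 2.

Matched batches are consecutive in the list and lie in different stacks. So Step 5 satisfies (1), and each insertion of Step 6 preserves (1).

In each tour, at most two remaining batches lose their partner in Step 4, whatever $C$ is. An irregular edge of Step 5 touches the depot, a loose order or a batch without a partner, or else it links two successive interleaved pairs. Each tour thus has at most $C_0\beta$ irregular edges, for an integer $C_0$ independent of $C$. Taking $C=2C_0$ provides enough buffers. The running time is clearly polynomial.

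**Claim (2).** Fix $\alpha$ and omit it. Let $\gamma_i=\langle f_i,z_i-c\rangle$. Then $\gamma_i\le r_i$ and $\sum_{i=0}^n\gamma_i=d(M)$. A regular edge satisfies $d(i,j)\ge\gamma_i+\gamma_j$. For any $i,j$ and any buffer $\ell$,
$$d(i,\ell)+d(\ell,j)\ge r_i+r_j-2r_\ell\ge\gamma_i+\gamma_j-2r_\ell.$$
Step 6 replaces each edge by a path with the same ends, which passes through the buffer of that edge if the edge is irregular. By the triangle inequality, the final tour has length at least
$$2d(M)-2\sum_{\ell\text{ buffer}}r_\ell .$$

A longest tour without its shortest edge is a union of two matchings, so $2d(M)\ge(1-\frac1{n+1})\tau$. A uniformly random tour has expected length $\frac1n\sum_{i\ne j}d(i,j)$, the sum being over ordered pairs. Hence
$$\sum_i r_i\le\frac1{n+1}\sum_{i\ne j}d(i,j)\le\tau.$$
The list contains $\Omega(\sqrt n)$ disjoint groups of $C$ consecutive batches. By Step 4, the sum of $r^A_\ell+r^B_\ell$ over the buffers is therefore $O(n^{-1/2})(\tau^A+\tau^B)$. Adding the bounds for the two tours gives the claim.

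**Claim (3).** Put both depots at the origin. For each $(\sigma,\sigma')\in\{\pm1\}^2$, create $n/4$ orders located at $\sigma'(1,\sigma)$ in $A$ and at $\sigma(1,\sigma')$ in $B$. An edge is either *long*, of length $4$, or *short*, of length at most $2$. A long edge of $A$ keeps $\sigma$ and changes $\sigma'$, and a long edge of $B$ does the opposite. Clearly $4(n-2)\le\tau^\alpha\le4(n+1)$.

Consider a solution with two stacks and $t$ short edges in total. Its value is at most $8(n+1)-2t$, so it suffices to show that $t=\Omega(\sqrt n)$.

The ends of a long edge of $T^A$ are separated in $T^B$ by a short edge. An edge of $T^B$ separates at most one pair of consecutive orders of each stack. So at most $2t$ edges of $T^A$ join two orders of the same stack, and the same holds for $T^B$. In every prefix of either tour, the numbers of orders from the two stacks thus differ by at most $2t+1$. The $j$th order of a stack therefore has a position within $2t+1$ of $2j$ in both tours, and its two positions differ by at most $4t+2$.

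Suppose that $9t+6$ consecutive orders of $T^A$ are linked by long edges. They have the same $\sigma$. The $t+2$ middle positions of this interval are occupied in $T^B$ by orders of the same run. This gives $t+1$ short edges, a contradiction. As $T^A$ splits into at most $t$ runs linked by long edges, we get $n\le t(9t+6)$. ∎

**Theorem 5.2.** *Under a fixed polyhedral norm, MaxSTSP with any number $k\ge2$ of stacks is approximable in polynomial time within $1-O(n^{-1/2})$. Under any fixed norm on $\mathbb R^D$, and for any number of stacks, it is approximable in polynomial time within $1-\varepsilon$ for every fixed $\varepsilon>0$.*

*Proof.* The first assertion follows from Claim 5.1 and $OPT\le\tau^A+\tau^B$. For the second, replace the norm by a polyhedral norm within a factor $1+\varepsilon/2$. Use Proposition 3.2(3) if $k=1$. Otherwise, use Algorithm 1 when its relative loss is at most $\varepsilon/2$, and exhaustive search for the finitely many remaining values of $n$. ∎

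## 6 Conclusion

If $\mathbf E\ne\mathbf{NE}$, there is a single norm on $\mathbb R^3$ under which MaxSTSP is polynomial with one stack, $\mathbf{NP}$-intermediate with two, and polynomial again with a large enough constant number of stacks. This norm has a very large number of facets. We leave two questions open: whether Max2STSP is polynomial in the rectilinear plane, and whether Theorem 4.4 holds for some polygonal norm on $\mathbb R^2$. The linear-time algorithm for rectilinear MaxTSP in the plane [9] may be a starting point for the first.
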